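# A CLASSIFICATION OF THE STABLE MIXING SCORE FILTERS THAT PRESERVE POLYAK-RUPPERT INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stable linear filters such as momentum leave the influence function of a Polyak-Ruppert average unchanged. We determine which nonlinear filters share this property. We consider time-invariant measurable state machines that are stable, grow at most linearly, mix under Gaussian input, and have no separate start-up mode. Such a filter gives Wald intervals that do not undercover a Gaussian mean, at every stepsize exponent in $(1/2,1)$, if and only if its output is a fixed positive stable matrix times the score plus a telescoping term. In other words, it must be preconditioned SGD with error feedback. Neither smoothness of the filter nor convergence of the iterates is assumed. A filter of this form keeps the usual influence function, on the event of convergence, for every regular estimating equation with a stable linearization, provided the filter is continuous or the scores have densities. The scores may be discontinuous in the parameter. A second classification shows that a filter turns all nearly Gaussian martingale noise into output with zero average if and only if it combines a predictable gain with error feedback. Adam, RMSProp, Lion and Muon, in their usual time-invariant forms, satisfy neither condition.

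## 1 INTRODUCTION

Averaged stochastic gradient descent (SGD) is asymptotically normal with the sandwich covariance $\Sigma=A^{-1}SA^{-\mathsf T}$, where $A$ is the population Jacobian and $S$ the score covariance (Polyak & Juditsky, 1992). Anonymous (2027) shows, under trajectory conditions, that the same limit holds when the scores first pass through a stable linear filter. The proof writes the filter output as a constant gain times the score plus a telescoping term. The gain then cancels from the influence function.

Widely used optimizers also take signs, normalize, compress, or divide by running scale estimates. Their inferential properties have been examined one algorithm at a time. We ask for the complete list of filters that preserve inference. Within a large class, the identity used for linear filters turns out to be necessary as well as sufficient.

First, we classify all filters that satisfy the stability, mixing and initialization conditions of Section 2. If Wald intervals for a Gaussian mean do not undercover, then the output equals $Kx+\Psi(v)-\Psi(v')$. Here $x$ is the score, $v$ and $v'$ are successive states, and $K$ is constant (Theorem 3.1). It suffices to test one stepsize with exponent $\alpha>1-1/(4d)$ in dimension $d$, or any exponent in $(1/2,1)$ if the gain is known to be positive stable. Convergence and stability of the recursion are conclusions of the theorem.

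Second, this one experiment determines the behavior on other problems. A filter of the stated form has the influence function of averaged SGD whenever the equation is regular, $KA$ is positive stable and the iterates converge (Theorem 3.3). The filter must be continuous or satisfy the identity exactly, unless the scores have densities. On these problems, therefore, no filter in the class gains first-order accuracy without failing the Gaussian test. Under a global drift condition we also prove convergence and a uniform path limit. This covers all stable linear filters, whereas Anonymous (2027) verifies the trajectory conditions only for scalar momentum.

Third, we describe the remaining filters. In the Gaussian model, a convergent filter with positive stable gain has an explicit excess covariance. Wald intervals then undercover, but self-normalized intervals remain valid (Theorem 3.4). Under martingale noise, only filters of the form $k(v)x+\Psi(v)-\Psi(v')$ are free of bias (Theorem 3.5). Delayed preconditioning and error feedback are thus the only repairs for bias in this class, and only the second is compatible with efficiency.

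### 1.1 Related work

Tang et al. (2024) treat averaged scalar momentum. An & Huo (2026a;b) give sufficient conditions for time-varying preconditioners and for Adam with vanishing gains, and ask whether Adam with constant parameters could still attain the sandwich limit. Dereich & Jentzen (2026) prove a central limit theorem for averaged Adam around a zero of its own vector field. That zero can differ from the target (Dereich et al., 2025; see also Reddi et al., 2018). Theorem 3.4 is a limit theorem of the same type for general measurable filters, but only in the Gaussian model.

The sufficiency of the two repairs for optimization is known. See Savarese et al. (2019) for delayed preconditioning, and Karimireddy et al. (2019) and Stich & Karimireddy (2019) for error feedback and its virtual iterates. Philippenko & Dieuleveut (2023) show how unbiased compression changes the covariance. For memoryless transformations, Polyak & Tsypkin (1979) identify the optimal transformation as the score function of the noise, which is linear for Gaussian noise. To our knowledge, the converse results below for filters with state are new. They resemble the internal model principle of Francis & Wonham (1976).

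We use the martingale-coboundary decomposition of Gordin (1969) and the Poisson equation method of Benveniste et al. (1990). The first step of the necessity proof is a Bayesian argument of Hájek-Le Cam type (van der Vaart, 1998, Chapter 8). The exclusion of unstable gains is related to Pemantle (1990).

Section 2 defines the filters, Section 3 states the results, and Section 4 treats examples. All proofs are in Appendix A.

## 2 METHODOLOGY

Let $G(\theta,Z)\in\mathbb R^d$ be a measurable score with mean $g(\theta)$, and let $g(\theta_\star)=0$. Observations are i.i.d. except in Theorem 3.5. A matrix is *positive stable* if all its eigenvalues have positive real part. We write $X$ for a standard normal vector and $\varphi$ for its density.

**Nonlinear filters.** A filter consists of a standard Borel state space $\mathcal V$, an initial state $v_0$, and measurable maps $F$ and $\Phi$. It converts inputs $x_t\in\mathbb R^d$ into states and outputs,
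$$v_t=F(v_{t-1},x_t),\qquad y_t=\Phi(v_{t-1},x_t)\in\mathbb R^d.$$
The estimator feeds it the scores. From a fixed $\theta_0$,
$$x_t=G_t=G(\theta_{t-1},Z_t),\qquad \theta_t=\theta_{t-1}-\eta_ty_t,\qquad \eta_t=\eta_0t^{-\alpha},\tag{1}$$
where $\eta_0>0$ and $1/2<\alpha<1$. Put $e_t=\theta_t-\theta_\star$ and $\bar\theta_n=n^{-1}\sum_{t\le n}\theta_t$, and let $\mathcal F_t$ be the history up to time $t$. Let $Qf(v)=\mathbb Ef(F(v,X))$ be the state kernel under Gaussian input.

**Assumption 2.1 (stability).** *There are a measurable $W:\mathcal V\to[1,\infty)$, $\rho\in(0,1)$ and $L<\infty$ such that*
$$W(F(v,x))\le\rho W(v)+L(1+\|x\|),\qquad \|\Phi(v,x)\|\le L\{W(v)+\|x\|\}.$$

**Assumption 2.2 (mixing).** *For every $R$ there is $m$ such that the total variation distance between $Q^m(v,\cdot)$ and $Q^m(v',\cdot)$ is bounded away from its maximal value one, uniformly over $W(v),W(v')\le R$.*

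For every $p>0$, Assumption 2.1 gives $QW^p\le\lambda W^p+b$ for some $\lambda<1$ and $b<\infty$. Harris's theorem (Hairer & Mattingly, 2011; Douc et al., 2018, Chapter 18) then gives a unique invariant law $\pi$, with $\pi W^p<\infty$, and constants $C_p<\infty$ and $\lambda_p<1$ such that
$$|Q^jf-\pi f|\le C_p\lambda_p^jW^p\qquad\text{whenever }|f|\le W^p.\tag{2}$$
For such $f$, the function $\widehat f=\sum_{j\ge0}(Q^jf-\pi f)$ is $O(W^p)$ and solves $\widehat f-Q\widehat f=f-\pi f$.

**Assumption 2.3 (no start-up mode).** *$Q^{m_0}(v_0,\cdot)\ll\pi$ for some $m_0$.*

This excludes a filter that follows one rule at first and later abandons it permanently. Identities in $(v,x)$ that hold "almost everywhere" refer to the product of $\pi$ and Lebesgue measure.

**A normal form.** Let $\phi(v)=\mathbb E\Phi(v,X)$, $h=\pi\phi$ and $\Psi=\widehat\phi$. Define
$$M(v,x)=\Phi(v,x)-h+\Psi(F(v,x))-\Psi(v).$$
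Then $\mathbb EM(v,X)=0$ for every $v$, and $\|M(v,x)\|\le C\{W(v)+\|x\|\}$. Set
$$k(v)=\mathbb E\{M(v,X)X^{\mathsf T}\},\qquad K=\pi k,\qquad N(v,x)=M(v,x)-k(v)x.$$
We obtain the exact decomposition
$$\Phi(v,x)=Kx+\{\Psi(v)-\Psi(F(v,x))\}+h+\{k(v)-K\}x+N(v,x).\tag{3}$$
We call $K$ the *gain*. The last three terms are an offset, a fluctuation of the gain, and a nonlinearity.

With $V\sim\pi$ independent of $X$, let $\Omega=\mathbb E\{M(V,X)M(V,X)^{\mathsf T}\}$. Orthogonality gives $\Omega=KK^{\mathsf T}+\Gamma$, where
$$\Gamma=\mathbb E[\{k(V)-K\}\{k(V)-K\}^{\mathsf T}]+\mathbb E\{N(V,X)N(V,X)^{\mathsf T}\}.\tag{4}$$
For the linear filter $v_t=Bv_{t-1}+Cx_t$, $y_t=Pv_t$, we have $K=P(I-B)^{-1}C$ and $\Psi(v)=PB(I-B)^{-1}v$, and the last three terms of (3) vanish. This is the identity of Anonymous (2027).

**Conservative filters.** Put $J_t=1+\sum_{s\le t}\rho^{t-s}\|x_s\|$, so that $W(v_t)\le CJ_t$. A filter is *conservative with gain $K$* if, for some $m$ and $C$,
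$$\Big\|\sum_{t=m+1}^n(y_t-Kx_t)\Big\|\le C(J_m+J_n)\tag{5}$$
for all $n>m$ and Lebesgue almost all $(x_1,\dots,x_n)$. Such a filter may postpone part of $Kx_t$, but the undelivered balance does not accumulate. This is the defining property of error feedback. The filter is *exactly conservative* if (5) holds for all inputs. A conservative filter whose outputs are continuous in its inputs is exactly conservative.

**The Gaussian test.** In the *location model*, $G(\theta,z)=\theta-z$ and $Z_t=\theta_\star-\xi_t$, so $G_t=e_{t-1}+\xi_t$. In the *Gaussian model* the $\xi_t$ are i.i.d. $\mathcal N(0,I)$, and $\Sigma=I$. Fix $\theta_0$ and a stepsize. The filter *passes the Gaussian test* if, for some $\gamma\in(0,1)$ and all $\theta_\star$ in some nonempty open set,
$$\liminf_{n\to\infty}\mathbb P_{\theta_\star}\{\sqrt n\,|\bar\theta_{n,j}-\theta_{\star,j}|\le z_{1-\gamma/2}\}\ge1-\gamma,\qquad j=1,\dots,d.\tag{6}$$
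The test concerns only coordinatewise coverage at one level.

## 3 THEORETICAL RESULTS

### 3.1 The classification

**Theorem 3.1.** *Under Assumptions 2.1 to 2.3, the following are equivalent.*

*(a) The filter passes the Gaussian test for every $\theta_0$, every $\eta_0>0$ and every $\alpha\in(1/2,1)$.*

*(b) It passes for one $\theta_0$, one $\eta_0>0$ and one $\alpha\in(1-1/(4d),1)$.*

*(c) $K$ is positive stable and, almost everywhere,*
$$\Phi(v,x)=Kx+\Psi(v)-\Psi(F(v,x)).\tag{7}$$

*(d) The filter is conservative with a positive stable gain.*

*If $K$ is positive stable, any $\alpha\in(1/2,1)$ may be used in (b). The implication from (b) to (c) does not need Assumption 2.3.*

By (3) and (4), identity (7) is equivalent to $h=0$ and $\Gamma=0$. The main difficulty is that (6) says nothing directly about the iterates. They might oscillate or make rare large excursions while their average behaves well. The proof excludes this before any limit theorem is applied.

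### 3.2 From one experiment to regular estimating equations

**Assumption 3.2.** *The target score $\xi_t^\star=G(\theta_\star,Z_t)$ has finite covariance $S$, and $\mathbb E\|G(\theta,Z)-G(\theta_\star,Z)\|^2\to0$ as $\theta\to\theta_\star$. Moreover, $g(\theta_\star+e)=Ae+O(\|e\|^{1+\nu})$ as $e\to0$, where $\nu\in(0,1]$ and $\alpha(1+\nu)>1$.*

This includes quantile regression under the Hölder density and moment conditions in Appendix C.4 of Anonymous (2027).

**Theorem 3.3.** *Let the filter be conservative with gain $K$. Suppose that it is exactly conservative, or that $G(\theta,Z)$ has a Lebesgue density for every $\theta$. Let Assumption 3.2 hold with $KA$ positive stable, and put $\mathcal E=\{\theta_t\to\theta_\star\}$. Then*
$$\mathbf 1_{\mathcal E}\max_{j\le n}\Big\|\sum_{t\le j}(e_t+A^{-1}\xi_t^\star)\Big\|=o_p(\sqrt n).\tag{8}$$
*Moreover, $\mathbb P(\mathcal E)=1$ if there are a positive definite $\Lambda$ and $\mu>0$ such that, for all $e$,*
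$$e^{\mathsf T}\Lambda Kg(\theta_\star+e)\ge\mu\|e\|^2,\qquad \mathbb E\|G(\theta_\star+e,Z)\|^2\le C(1+\|e\|^2).\tag{9}$$

When $\mathbb P(\mathcal E)=1$, Donsker's theorem and (8) give a Brownian limit with covariance $\Sigma$, in the uniform topology. Wald intervals with a consistent covariance estimate and the self-normalized intervals of Lee et al. (2022) then have nominal limiting coverage for contrasts of positive variance. Only two score moments are used. The mean-square rate, state bound and maximal boundary condition of Anonymous (2027) are not assumed.

### 3.3 Filters that fail the test

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold, with $h=0$ and $K$ positive stable. In the Gaussian model, suppose $\theta_t\to\theta_\star$ in probability. Then the convergence is almost sure, and $n^{-1/2}\sum_{t\le ns}e_t$, $s\in[0,1]$, converges weakly in the uniform topology to Brownian motion with covariance*
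$$I+K^{-1}\Gamma K^{-\mathsf T}.$$

Self-normalized intervals therefore keep their nominal coverage in this setting. If $\Gamma\ne0$, the Wald interval for some coordinate undercovers at every level.

Symmetry of the Gaussian law can hide a bias. For $\varepsilon\in(0,1)$, call $(\xi_t)$ *$\varepsilon$-Gaussian martingale noise* if, given the past, $\xi_t$ has mean zero and a density between $(1-\varepsilon)\varphi$ and $(1+\varepsilon)\varphi$.

**Theorem 3.5.** *Let Assumptions 2.1 to 2.3 hold and fix $\varepsilon\in(0,1)$. The following are equivalent.*

*(a) For every $\varepsilon$-Gaussian martingale noise used as input, $n^{-1}\sum_{t\le n}y_t\to0$ in probability.*

*(b) Almost everywhere, $\Phi(v,x)=k(v)x+\Psi(v)-\Psi(F(v,x))$.*

*If (b) fails, then for every $\theta_0$, $\theta_\star$ and stepsize there is such noise for which, in the location model, $\theta_t$ does not converge to $\theta_\star$ in probability and $\sqrt n(\bar\theta_n-\theta_\star)$ is not tight.*

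*If (b) holds, $k$ is bounded, and $e^{\mathsf T}k(v)e\ge\mu\|e\|^2/W(v)$ for some $\mu>0$ and all $e,v$, then $\theta_t\to\theta_\star$ almost surely in the location model for all such noise.*

Thus $h$ and $N$ in (3) cause bias, the fluctuation of $k$ costs efficiency, and the telescoping term is harmless.

## 4 EXAMPLES

**Proposition 4.1.** *Let $F(v,x)=Bv+c(x)$ on an invariant Borel subset of $\mathbb R^r$, with $v_0=0$. Suppose $B$ has spectral radius below one, $c$ is continuous, $c(0)=0$, and Assumption 2.1 holds with bounded sublevel sets of $W$. Let $Y_m=\sum_{j<m}B^jc(X_j)$ for independent standard normal $X_j$. If some $Y_m$ has a nonzero absolutely continuous component, Assumption 2.2 holds. If some $Y_m$ has a density, Assumption 2.3 holds as well.*

For linear $c$, restrict the state to the reachable subspace. The proposition then covers every measurable readout of linear growth from a stable linear state. This includes finite-window filters and the sign, normalization or polar factor of a momentum average, as in Signum, Lion and Muon with exact orthogonalization.

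It also covers Adam, which acts coordinatewise by
$$m_t=\beta_1m_{t-1}+(1-\beta_1)x_t,\quad s_t=\beta_2s_{t-1}+(1-\beta_2)x_t^2,\quad y_t=\frac{m_t}{\sqrt{s_t}+\tau}.$$
Here $\tau>0$, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$; RMSProp is the case $\beta_1=0$. We omit weight decay and the time-varying bias correction.

**Corollary 4.2.** *Adam, RMSProp, and sign, normalized or orthogonalized momentum have $h=0$, $K=\kappa I$ with $\kappa>0$, and $N\ne0$. They fail the Gaussian test for every $\alpha\in(1/2,1)$. For every $\varepsilon\in(0,1)$, their iterates are inconsistent under some $\varepsilon$-Gaussian martingale noise.*

Delayed RMSProp, $y_t=x_t/(\sqrt{s_{t-1}}+\tau)$, has $\Psi=0$ and $N=0$, but $k$ is not constant. By Theorem 3.5 it is consistent in the location model under all such noise. By Theorem 3.4 its variance in the Gaussian model is $\pi(k_{11}^2)/(\pi k_{11})^2>1$.

Finally, let a compressor satisfy $\|x-\mathcal C(x)\|\le\rho\|x\|$. The filter $y_t=\mathcal C(v_{t-1}+x_t)$, $v_t=v_{t-1}+x_t-y_t$ is exactly conservative with gain $I$. Theorem 3.3 applies to it without any mixing assumption, even when $\mathcal C$ is discontinuous.

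## 5 CONCLUDING REMARKS

Among stable mixing filters, validity of Wald inference for a Gaussian mean forces an algebraic identity. That identity in turn gives the usual influence function for smooth and nonsmooth regular scores, under the conditions of Theorem 3.3.

The classification does not cover filters with internal randomization, with growing memory as in AdaGrad, or with states that fail to mix in total variation. One case inside the class also remains open. We have not excluded that a filter whose gain is not positive stable passes the test at some exponent $\alpha\le1-1/(4d)$. Any such filter fails at every exponent above that threshold.

## A THEORETICAL SUPPLEMENT

Constants $c,C>0$ may change between lines. We repeatedly use $\eta_{t-1}/\eta_t=1+o(\eta_t)$, $\sum_t\eta_t^2<\infty$, and
$$\sum_{s\le t}\eta_ss^{-a}\exp\Big(-c\sum_{j=s+1}^t\eta_j\Big)=O(t^{-a}),\qquad a\ge0.\tag{10}$$
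The last bound follows by splitting the sum at $t/2$.

### A.1 Perturbed recursions

For a positive stable $H$, solve $H^{\mathsf T}\Lambda+\Lambda H=I$ and put $|x|^2=x^{\mathsf T}\Lambda x$. In this norm, $|I-\eta_tH|\le1-c\eta_t$ for large $t$. Given martingale differences $D_t$, define
$$\zeta_t=(I-\eta_tH)\zeta_{t-1}-\eta_tD_t,\qquad\zeta_0=0.$$
By Burkholder's inequality and (10), for $q\ge2$,
$$\sup_t\mathbb E\|D_t\|^q<\infty\quad\Longrightarrow\quad\mathbb E\|\zeta_t\|^q=O(\eta_t^{q/2}).\tag{11}$$

**Lemma A.1.** *Let $H$ be positive stable, $\nu\in(0,1]$ and $\alpha(1+\nu)>1$. Let $\{\|D_t\|^2\}$ be uniformly integrable, and let $Y_t\ge0$ satisfy $\sup_t\mathbb EY_t<\infty$. Suppose that on an event $\mathcal E$ we have $u_t\to0$ and, eventually,*
$$u_t=(I-\eta_tH)u_{t-1}-\eta_tD_t+\eta_tr_t,\qquad\|r_t\|\le C(\|u_{t-1}\|^{1+\nu}+\eta_tY_t),$$
*where $C$ may be random. Then $\mathbf 1_{\mathcal E}\max_{j\le n}\|\sum_{t\le j}(u_{t-1}+H^{-1}D_t)\|=o_p(\sqrt n)$.*

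*Proof. Step 1: the boundary term.* We show that $\max_{j\le n}\|\zeta_j\|/\eta_j=o_p(\sqrt n)$. By truncation and centering, write $D_t=D_t'+D_t''$, where both are martingale differences, $D_t'$ is bounded, and $\sup_t\mathbb E\|D_t''\|^2\le\delta^2$. Split $\zeta=\zeta'+\zeta''$ accordingly. By (11), for large $q$,
$$\mathbb E\max_{j\le n}\|\zeta_j'/\eta_j\|^q\le Cn^{1+q\alpha/2}=o(n^{q/2}).$$
Put $S_j=\sum_{t\le j}D_t''$, $f_j=\zeta_j''/\eta_j+S_j$ and $B_j=(\eta_{j-1}/\eta_j)(I-\eta_jH)$. Then
$$f_j=B_jf_{j-1}+(I-B_j)S_{j-1}.$$
For large $j$, $|B_j|\le1-c\eta_j$ and $|I-B_j|\le C\eta_j$. Hence $\max_{j\le n}\|f_j\|\le C\max_{j\le n}\|S_j\|$, with $C$ independent of $\delta$. By Doob's inequality the right side has $L^2$ norm at most $C\delta\sqrt n$. Let $\delta\to0$.

*Step 2: the linear part.* Summation by parts gives
$$\sum_{t\le j}(H\zeta_{t-1}+D_t)=-\frac{\zeta_j}{\eta_j}+\sum_{t<j}(\eta_{t+1}^{-1}-\eta_t^{-1})\zeta_t.$$
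The expected norms of the terms in the last sum add up to $O(n^{\alpha/2})$. The conclusion therefore holds with $\zeta$ in place of $u$.

*Step 3: the perturbation.* Let $\Delta_t=u_t-\zeta_t$ and $b_t=\|\zeta_{t-1}\|^{1+\nu}+\eta_tY_t$. Considering whether $\|u\|\le2\|\zeta\|$ shows that $\|u\|^{1+\nu}\le4\|\zeta\|^{1+\nu}+2\|u\|^\nu\|\Delta\|$. Since $u_t\to0$ and $\eta_t^{-1}-\eta_{t-1}^{-1}\to0$, eventually on $\mathcal E$,
$$\frac{|\Delta_t|}{\eta_t}\le\frac{|\Delta_{t-1}|}{\eta_{t-1}}-c|\Delta_{t-1}|+Cb_t.$$
Thus $\sum_{t<n}|\Delta_t|\le C(1+\sum_{t\le n}b_t)$ on $\mathcal E$. Finally, $\mathbb E\sum_{t\le n}b_t=O(n^{1-\alpha(1+\nu)/2})=o(\sqrt n)$. □

**Lemma A.2.** *Suppose that for $t>m$ the output in (1) is $y_t=k_tG_t+R_{t-1}-R_t$, where $k_t$ is predictable and bounded, $R_t$ is adapted, and $\|R_t\|\le CJ_t$. Suppose also that*
$$\mathbb E(\|G_t\|^2\mid\mathcal F_{t-1})\le C(1+\|e_{t-1}\|^2),\qquad e_{t-1}^{\mathsf T}\Lambda k_t\mathbb E(G_t\mid\mathcal F_{t-1})\ge\mu_t\|e_{t-1}\|^2,$$
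*with $\Lambda$ positive definite and $\mu_t\ge0$ predictable. Then, almost surely, $e_t^{\mathsf T}\Lambda e_t$ converges and $\sum_t\eta_t\mu_t\|e_{t-1}\|^2<\infty$.*

*Proof.* For $u_t=e_t-\eta_tR_t$,
$$u_t=u_{t-1}-\eta_tk_tG_t+(\eta_{t-1}-\eta_t)R_{t-1}.\tag{12}$$
Write $|u|^2=u^{\mathsf T}\Lambda u$. We have $\eta_{t-1}-\eta_t=O(\eta_t^2)$, $\|u_t-e_t\|\le C\eta_tJ_t$, and $J_t^2\le\rho J_{t-1}^2+C(1+\|G_t\|^2)$. Hence, for large $t$ and some $\rho'<1$,
$$\mathbb E(|u_t|^2\mid\mathcal F_{t-1})\le(1+C\eta_t^2)|u_{t-1}|^2-2\eta_t\mu_t\|e_{t-1}\|^2+C\eta_t^2J_{t-1}^2,$$
$$\mathbb E(J_t^2\mid\mathcal F_{t-1})\le\rho'J_{t-1}^2+C(1+|u_{t-1}|^2).$$
For a large constant $a$, the variable $V_t=|u_t|^2+a\eta_t^2J_t^2$ therefore satisfies
$$\mathbb E(V_t\mid\mathcal F_{t-1})\le(1+C\eta_t^2)V_{t-1}+C\eta_t^2-2\eta_t\mu_t\|e_{t-1}\|^2-\eta_t^2J_{t-1}^2.$$
By Robbins & Siegmund (1971), $V_t$ converges and both subtracted terms are summable. In particular $\eta_tJ_t\to0$, and the claim follows. □

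### A.2 Conservative filters

*Proof of Theorem 3.3. Step 1: telescoping.* Under either hypothesis, (5) holds almost surely along the scores. Put $R_t=-\sum_{s=m+1}^t(y_s-KG_s)$. Then $y_t=KG_t+R_{t-1}-R_t$ and $\|R_t\|\le C(1+J_m)J_t$. Under (9), Lemma A.2, applied conditionally on $\mathcal F_m$, gives $\mathbb P(\mathcal E)=1$.

*Step 2: localization.* By Egorov's theorem and the Borel-Cantelli lemma, there are small deterministic $\delta_t\downarrow0$ such that $I_t=\mathbf 1\{\|e_{t-1}\|\le\delta_t\}$ is eventually one, almost surely on $\mathcal E$. Define martingale differences
$$D_t=K\xi_t^\star+KI_t\{G_t-g(\theta_{t-1})-\xi_t^\star\}.$$
The second term tends to zero in $L^2$. Thus $\{\|D_t\|^2\}$ is uniformly integrable, and Doob's inequality gives $\max_{j\le n}\|\sum_{t\le j}(D_t-K\xi_t^\star)\|=o_p(\sqrt n)$.

The variables $Y_t=1+\sum_{s<t}\rho^{t-s}I_s\|G_s\|$ have bounded second moments, so $\eta_tY_t\to0$ almost surely. On $\mathcal E$ we have $\|R_{t-1}\|\le CY_t$ with a random constant. Hence $u_t=e_t-\eta_tR_t\to0$ there.

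*Step 3: cancellation.* By (12), eventually on $\mathcal E$, $u_t$ follows the recursion of Lemma A.1 with $H=KA$ and
$$r_t=-\eta_{t-1}KAR_{t-1}-K\{g(\theta_{t-1})-Ae_{t-1}\}+(\eta_{t-1}/\eta_t-1)R_{t-1}.$$
This remainder is $O(\|u_{t-1}\|^{1+\nu}+\eta_tY_t)$, so the lemma applies. Since $(KA)^{-1}K=A^{-1}$ and $\mathbf 1_{\mathcal E}\sum_{t\le n}\|e_t-u_t\|=O_p(n^{1-\alpha})$, we obtain (8). The shift of index costs only $O(1)$ on $\mathcal E$. □

### A.3 The location model

In Sections A.3 to A.5, Assumptions 2.1 and 2.2 hold and $G_t=e_{t-1}+\xi_t$. The initial error may be any bounded $\mathcal F_0$-measurable vector. The conditional density of $\xi_t$ is at most $2\varphi$. Fix $\rho_1\in(\rho,1)$ and put
$$\Xi_t=1+\sum_{s\le t}\rho_1^{t-s}\|\xi_s\|.$$
All moments of $\Xi_t$ are bounded in $t$. Also $\Xi_{t-1}\le\Xi_t/\rho_1$, and $\Xi_t=O(\log t)$ almost surely.

**Lemma A.3.** *For all $t$,*
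$$W(v_t)\le C(\|e_t\|+\Xi_t),\qquad\|e_t-e_{t-1}\|\le C\eta_t(\|e_{t-1}\|+\Xi_t).\tag{13}$$
*If $\sum_{t\le n}e_t=O_p(\sqrt n)$, then $e_n\to0$ in probability. If $e_n\to0$ in probability, then $W(v_n)$ is tight and $\max_{n\le t\le n+1/\eta_n}\|e_t\|\to0$ in probability.*

*Proof.* Put $a=(L+1)/(1-\rho_1)$. Assumption 2.1 gives
$$W(v_t)-a\|e_t\|\le(\rho+aL\eta_t)W(v_{t-1})-(a-L-aL\eta_t)\|e_{t-1}\|+C(1+\|\xi_t\|).$$
Once $aL\eta_t\le\rho_1-\rho$, the right side is at most $\rho_1\{W(v_{t-1})-a\|e_{t-1}\|\}+C(1+\|\xi_t\|)$. The finitely many earlier values of $W(v_t)$ are at most $C\Xi_t$. Iteration proves the first bound in (13), and the second follows.

Consequently, there is $\delta_0>0$ such that, whenever $\ell\eta_n\le\delta_0$,
$$\max_{j\le\ell}\|e_{n+j}-e_n\|\le\tfrac12\|e_n\|+C\eta_n\sum_{t=n+1}^{n+\ell}\Xi_t.\tag{14}$$
Comparing $e_n$ with the average over this window gives
$$\|e_n\|\le\frac2\ell\Big\|\sum_{t=n+1}^{n+\ell}e_t\Big\|+O_p(\ell\eta_n).$$
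The choice $\ell=\lfloor n^{b}\rfloor$ with $1/2<b<\alpha$ proves the second assertion.

Tightness follows from (13). For the last assertion, divide the window into a large fixed number $I$ of nearly equal pieces and apply (14) to each. The errors at the left endpoints tend to zero in probability. The maximum over pieces of the last term in (14) has second moment at most $C/I$. Let $I\to\infty$. □

**Lemma A.4.** *(i) In the Gaussian model, if $e_t\to0$ in probability, then the law of $v_t$ tends to $\pi$ in total variation.*

*(ii) Let $\xi_t$ have conditional density $p_{v_{t-1}}$, where $v\mapsto p_v$ is measurable, takes finitely many values, and satisfies $(1-\varepsilon)\varphi\le p_v\le2\varphi$ with $\varepsilon<1$. Suppose that, for some vector $a$,*
$$q(v)=a^{\mathsf T}\Big\{h+\int M(v,x)p_v(x)\,dx\Big\}$$
*is nonnegative and $\pi q>0$. Then $e_t$ does not tend to zero in probability.*

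*Proof.* Suppose $e_t\to0$ in probability. Let $Q_*$ be the state kernel with input density $p_v$. By continuity of translation,
$$\omega(e)=\max_v\int(1+\|x\|)\,|p_v(x-e)-p_v(x)|\,dx\to0\qquad(e\to0).$$
For $0\le f\le1$, we have $|\mathbb Ef(v_t)-\mathbb EQ_*f(v_{t-1})|\le\mathbb E\min\{1,\omega(e_{t-1})\}$. Therefore, for each fixed $j$,
$$\sup_{0\le f\le1}|\mathbb Ef(v_t)-\mathbb EQ_*^jf(v_{t-j})|\to0.$$
When $Q_*=Q$, tightness of $W(v_t)$ and (2) prove (i). In general $Q_*^j\ge(1-\varepsilon)^jQ^j$, so a large fixed $j$ gives
$$\liminf_t\mathbb E\min\{1,q(v_t)\}>0.\tag{15}$$

Let $\ell=\lfloor1/\eta_n\rfloor$. With sums over $n<t\le n+\ell$,
$$a^{\mathsf T}(e_n-e_{n+\ell})=\sum\eta_ta^{\mathsf T}\{h+M(v_{t-1},G_t)\}+\sum\eta_ta^{\mathsf T}\{\Psi(v_{t-1})-\Psi(v_t)\}.$$
The left side tends to zero in probability. By Lemma A.3, we may work on the event that $\|e_t\|\le1$ throughout the window. There the last sum is $O_p(\eta_n\log n)$, by summation by parts.

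The martingale part of the first sum, with the predictable indicators $\mathbf 1\{\|e_{t-1}\|\le1\}$ inserted, is $O_p(\sqrt{\eta_n})$. Its predictable part differs from $\sum\eta_tq(v_{t-1})$ by at most $C\sum\eta_t\Xi_t\omega(e_{t-1})=o_p(1)$. Thus $\sum\eta_t\min\{1,q(v_{t-1})\}\to0$ in probability, and also in mean because it is bounded. Since $\sum\eta_t\to1$, this contradicts (15). □

*Proof of Theorem 3.5.* By (3), statement (b) means $h=0$ and $N=0$ almost everywhere.

*Step 1: sufficiency.* If the inputs have conditional densities, Assumption 2.3 shows that the law of $v_t$ is absolutely continuous with respect to $\pi$ for $t\ge m_0$. The identity in (b) therefore holds almost surely for $t>m_0$. With input $\xi_t$, the sum of the outputs is $\sum_{t\le n}k(v_{t-1})\xi_t+O_p(1)$. This martingale has variance $O(n)$, which proves (a).

For the last assertion of the theorem, apply Lemma A.2 with $\Lambda=I$, $R_t=\Psi(v_t)$ and $\mu_t=\mu/W(v_{t-1})$. Then $\|e_t\|$ converges. By (13), $W(v_t)=O(\log t)$, so $\sum\eta_t\mu_t=\infty$ and the limit is zero.

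*Step 2: construction of the noise.* If $h\ne0$, take $a=h$ and $p_v=\varphi$.

Suppose instead that $h=0$ and $N\ne0$. Choose $a$ such that $a^{\mathsf T}M(v,\cdot)$ is not affine for a set of $v$ of positive $\pi$-measure. Let $\mathcal B$ be the space of bounded functions $b$ with $\mathbb Eb(X)=0$ and $\mathbb E\{Xb(X)\}=0$. A function in $L^2(\varphi)$ orthogonal to $\mathcal B$ defines a functional that vanishes on the common kernel of these $d+1$ functionals, so it is affine. Take a countable $L^2$-dense subset of $\mathcal B$. After rescaling, it contains some $b$ with $|b|\le1$ for which
$$q_0(v)=\mathbb E\{a^{\mathsf T}M(v,X)b(X)\}$$
is nonzero on a set of positive $\pi$-measure. Set
$$p_v(x)=\varphi(x)\{1+\varepsilon\,\mathrm{sgn}(q_0(v))\,b(x)\}.$$
These are centered densities within the allowed bounds, and $q=\varepsilon|q_0|$.

*Step 3: necessity.* In both cases Lemma A.4(ii) shows that the iterates are inconsistent. By Lemma A.3, $\sqrt n(\bar\theta_n-\theta_\star)$ is not tight. If the noise is instead generated from the same densities and fed directly to the filter, then
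$$n^{-1}\sum_{t\le n}a^{\mathsf T}y_t=n^{-1}\sum_{t\le n}q(v_{t-1})+o_p(1).$$
The state now has kernel $Q_*$, so (15) holds again and (a) fails. □

### A.4 Linearization in the Gaussian model

No derivative of the filter is needed, because Gaussian integration supplies one. If $\|f(v,x)\|\le C\{W(v)+\|x\|\}^p$ and $\|e\|\le1$, expanding the likelihood ratio $\exp(e^{\mathsf T}X-\|e\|^2/2)$ gives
$$\mathbb Ef(v,e+X)=\mathbb Ef(v,X)+\mathbb E\{f(v,X)X^{\mathsf T}e\}+O(W(v)^p\|e\|^2).\tag{16}$$
Write $\Omega(v)=\mathbb E\{M(v,X)M(v,X)^{\mathsf T}\}$, whose $\pi$-mean is $\Omega$.

**Lemma A.5.** *In the Gaussian model with $h=0$, there are an adapted process $u_t$ and martingale differences $D_t$, with $\|D_t\|\le C\Xi_t$, such that*
$$u_t=(I-\eta_tK)u_{t-1}-\eta_tD_t+\eta_tr_t.\tag{17}$$
*On $\{\|e_{t-1}\|\le1\}$,*
$$\|r_t\|\le C\Xi_t^2(\|e_{t-1}\|^2+\eta_t),\qquad\|u_{t-1}-e_{t-1}\|+\|u_t-e_t\|\le C\eta_t\Xi_t^2,$$
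$$\mathbb E(D_tD_t^{\mathsf T}\mid\mathcal F_{t-1})=\Omega(v_{t-1})+O(\Xi_{t-1}^2\|e_{t-1}\|).$$
*If $e_t\to0$ in probability, then $\mathbb ED_tD_t^{\mathsf T}\to\Omega$.*

*Proof.* Let $\chi=\widehat k$, so that $k+Q\chi-\chi=K$ and $\|\chi\|\le CW$. Put
$$R_t=\Psi(v_t)+\chi(v_t)e_t,\qquad u_t=e_t-\eta_tR_t,\qquad \widetilde M_t=M(v_{t-1},G_t)+\chi(v_t)e_{t-1}.$$
Let $D_t=\{\widetilde M_t-\mathbb E(\widetilde M_t\mid\mathcal F_{t-1})\}\mathbf 1\{\|e_{t-1}\|\le1\}$, and define $r_t$ by (17). The definitions give
$$u_t-u_{t-1}=-\eta_t\{\widetilde M_t-\chi(v_{t-1})e_{t-1}+\chi(v_t)(e_t-e_{t-1})\}+(\eta_{t-1}-\eta_t)R_{t-1}.$$

Now work on $\{\|e_{t-1}\|\le1\}$. By (16),
$$\mathbb E(\widetilde M_t\mid\mathcal F_{t-1})-\chi(v_{t-1})e_{t-1}=Ke_{t-1}+O(W(v_{t-1})\|e_{t-1}\|^2).$$
By (13), $W(v_{t-1})$, $W(v_t)$ and $\|e_t-e_{t-1}\|/\eta_t$ are at most $C\Xi_t$. These facts give the bounds on $D_t$, $r_t$ and $u-e$. The conditional covariance follows from (16) with $p=2$.

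The variables $\Omega(v_{t-1})\mathbf 1\{\|e_{t-1}\|\le1\}$ are uniformly integrable. The last assertion therefore follows from Lemma A.4(i). □

*Proof of Theorem 3.4. Step 1: an average bound.* Let $U_t=1+\sum_{s\le t}\rho_1^{t-s}\|\xi_s\|^2$. Then $\Xi_t^2\le CU_t$ and
$$(1-\rho_1)U_j=\rho_1(U_{j-1}-U_j)+1-\rho_1+\|\xi_j\|^2.$$
We have $\sum_{j=s+1}^t\eta_j(U_{j-1}-U_j)\le\eta_sU_s\to0$, and the series $\sum_j\eta_j(\|\xi_j\|^2-d)$ converges almost surely. Hence there is a deterministic $C_1$ such that, almost surely, for all large $s$ and all $t>s$,
$$\sum_{j=s+1}^t\eta_j\Xi_j^2\le1+C_1\sum_{j=s+1}^t\eta_j.\tag{18}$$

*Step 2: an almost sure rate.* Define $\zeta_t$ as in Section A.1 with $H=K$, and let $\Delta_t=u_t-\zeta_t$. Since $\alpha>1/2$, (11) and the Borel-Cantelli lemma give $\Xi_t^2\|\zeta_{t-1}\|=o(t^{-1/4})$ almost surely. If $\|e_{t-1}\|\le\delta\le1$ and $t$ is large, Lemma A.5 yields
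$$|\Delta_t|\le(1-c\eta_t+C\delta\eta_t\Xi_t^2)|\Delta_{t-1}|+C\eta_tt^{-1/4}.$$
Fix $\delta$ so that $C\delta C_1\le c/2$. Start at a large time $s$ with $\|e_s\|\le\delta$. By (18) and (10), up to and including the first time at which $\|e_t\|>\delta$,
$$\|e_t\|\le C\|\Delta_s\|\exp\Big(-\frac c2\sum_{j=s+1}^t\eta_j\Big)+Ct^{-1/4}.$$
Convergence in probability implies $\liminf_s\|e_s\|=0$ almost surely. We can therefore choose $s$ so that the right side is below $\delta$ for every $t\ge s$. No exit occurs, and $e_t=O(t^{-1/4})$ almost surely.

*Step 3: the limit.* Choose $\nu<1$ with $\alpha(1+\nu)>1$. By Step 2, eventually $\|r_t\|\le C(\|u_{t-1}\|^{1+\nu}+\eta_t\Xi_t^2)$. Lemma A.1 gives
$$\max_{j\le n}\Big\|\sum_{t\le j}(e_t+K^{-1}D_t)\Big\|=o_p(\sqrt n).$$
Let $\widehat\Omega$ be the Poisson solution for the function $\Omega(\cdot)$. On $\{\|e_{t-1}\|\le1\}$, (16) shows that $\Omega(v_{t-1})-\Omega$ equals
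$$\{\widehat\Omega(v_{t-1})-\widehat\Omega(v_t)\}+\{\widehat\Omega(v_t)-\mathbb E(\widehat\Omega(v_t)\mid\mathcal F_{t-1})\}+O(\Xi_t^2\|e_{t-1}\|).$$
The first term telescopes. The second, multiplied by the indicator of that event, is a martingale difference with bounded second moments. The third tends to zero almost surely.

Thus $n^{-1}\sum_{t\le n}\mathbb E(D_tD_t^{\mathsf T}\mid\mathcal F_{t-1})\to\Omega$ in probability. Bounded fourth moments give the Lindeberg condition. The martingale functional central limit theorem (Hall & Heyde, 1980, Chapter 4) gives the Brownian limit, with covariance $K^{-1}\Omega K^{-\mathsf T}=I+K^{-1}\Gamma K^{-\mathsf T}$. □

### A.5 Proof of the classification

*Proof of Theorem 3.1.* Clearly (a) implies (b).

Suppose (c) holds. By Assumption 2.3, (7) holds at every time $t>m_0$ for almost all inputs. Summing and using $\|\Psi(v_t)\|\le CJ_t$ gives (d).

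Suppose (d) holds. In the Gaussian model $A=I$, and (9) holds with $K^{\mathsf T}\Lambda+\Lambda K=I$. Theorem 3.3 gives (a).

It remains to derive (c) from (b). Steps 1 and 7 work for every $\alpha\in(1/2,1)$. Steps 2 to 6 prove that $K$ is positive stable, and can be skipped if this is known.

*Step 1: the average tracks the sample mean.* Draw $\theta_\star$ uniformly from a ball on which (6) holds, independently of the noise. All probabilities below refer to this joint law.

The posterior of $\theta_\star$ is $\mathcal N(\bar Z_n,I/n)$ conditioned on the ball. Its total variation distance from the unconditioned normal law tends to zero in probability. Since $\bar\theta_n$ is a function of the data, the average coverage for coordinate $j$ is
$$\mathbb E\,\psi\big(\sqrt n(\bar\theta_{n,j}-\bar Z_{n,j})\big)+o(1),\qquad\psi(s)=\mathbb P(|X_1-s|\le z_{1-\gamma/2}).$$
By Fatou's lemma and (6), its limit inferior is at least $1-\gamma=\psi(0)$. The function $\psi$ is strictly decreasing in $|s|$. Therefore
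$$T_n=\sum_{t\le n}(e_t+\xi_t)=n(\bar\theta_n-\bar Z_n)=o_p(\sqrt n).\tag{19}$$
Lemma A.3 gives $e_n\to0$ in probability. Lemma A.4(ii), with $a=h$ and $p_v=\varphi$, then forces $h=0$. Hence Lemma A.5 is available.

*Step 2: a rate at deterministic times.* Take $\delta\in(0,1]$ with $\delta\|K\|\le1/4$. Let $\ell=\lfloor\delta/\eta_n\rfloor$ and $E_n=\max_{n\le t\le n+\ell}\|e_t\|$. By Lemma A.3, $E_n=o_p(1)$. Sum (17) over the window, use Doob's inequality, and note that $\sum\eta_t\Xi_t^2=O_p(1)$ there. This gives
$$\max_{j\le\ell}\|e_{n+j}-e_n\|\le\{\tfrac14+o_p(1)\}E_n+O_p(\sqrt{\eta_n}).$$
Comparison with the window average yields
$$E_n\le\ell^{-1}\Big\|\sum_{t=n+1}^{n+\ell}e_t\Big\|+\{\tfrac12+o_p(1)\}E_n+O_p(\sqrt{\eta_n}).$$
By (19) and $\ell=o(n)$, the sum is $o_p(\sqrt n)$. Hence
$$\|e_n\|+\|u_n\|=o_p(\eta_n\sqrt n).\tag{20}$$

*Step 3: control between these times.* Since $\alpha>1-1/(4d)$, we can choose $b$ and $\kappa$ with
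$$\tfrac14<b<\tfrac12-d(1-\alpha),\qquad(d-1)(1-\alpha)<\kappa<\tfrac12-b-(1-\alpha).$$
Write $\Pi_{s,t}=\prod_{j=s+1}^t(I-\eta_jK)$. Consider deterministic windows $[n_1,n_2]\subset[n,2n]$ on which $\|\Pi_{s,t}\|\le Cn^\kappa$. We claim that
$$\mathbb P\Big(\max_{n_1\le t\le n_2}\|e_t\|\le n^{-b}\Big)\to1.\tag{21}$$
To prove this, write
$$u_t=\Pi_{n_1,t}u_{n_1}-\sum_{s=n_1+1}^t\eta_s\Pi_{s,t}D_s+\sum_{s=n_1+1}^t\eta_s\Pi_{s,t}r_s.$$
The first term is uniformly $o_p(n^{\kappa+1/2-\alpha})$ by (20). By Burkholder's inequality and a union bound, the second is uniformly $O_p(n^{\kappa+1/2-\alpha+1/q})$ for every $q\ge2$. Up to and including the first time at which $\|e_t\|>n^{-b}$, the third is $O_p(n^{\kappa+1-\alpha-2b}\log^2n)$, because $2b<\alpha$. Over the same times, $u_t-e_t=O_p(\eta_n\log^2n)$. For large $q$ all four bounds are $o_p(n^{-b})$, which proves (21).

*Step 4: a window for a bad eigenvalue.* Suppose $K$ is not positive stable. Let $\lambda$ be an eigenvalue of least real part, and let $w\in\mathbb C^d$ be a unit vector with $w^*K=\lambda w^*$. Put $p_t=\prod_{j=n+1}^t(1-\eta_j\lambda)$. We choose $n'\le2n$ such that (21) holds on $[n,n']$ and
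$$w^*u_{n'}/p_{n'}=o_p(\sigma_n),\qquad\sigma_n^2=\sum_{t=n+1}^{n'}\eta_t^2|p_t|^{-2}.\tag{22}$$

If $\operatorname{Re}\lambda=0$, take $n'=2n$. The Jordan form and $\sum\eta_j^2<\infty$ give $\|\Pi_{s,t}\|\le C(n\eta_n)^{d-1}\le Cn^\kappa$, so (21) applies. Also $|p_t|\to1$ uniformly, so $\sigma_n\asymp\eta_n\sqrt n$ and (22) follows from (20).

If $\operatorname{Re}\lambda<0$, let $\ell=\lfloor\kappa\log n/(\|K\|\eta_n)\rfloor$. On any window of this length in $[n,2n]$ we have $\|\Pi_{s,t}\|\le n^\kappa$. Take $n'=n+I\ell$, with a fixed integer $I$ so large that $|p_{n'}|\ge n$ eventually. Apply (21) to each of the $I$ consecutive windows. Since $\sigma_n\ge c\eta_n$, (22) holds as well.

*Step 5: there is no noise in that direction.* By (17),
$$\frac{w^*u_{n'}}{p_{n'}}=w^*u_n-\sum_{t=n+1}^{n'}\frac{\eta_tw^*D_t}{p_t}+\sum_{t=n+1}^{n'}\frac{\eta_tw^*r_t}{p_t}.$$
By the Cauchy-Schwarz inequality and (21), the last sum is $\sigma_nO_p(n^{1/2-2b}\log^2n)=o_p(\sigma_n)$. Let $Y_n$ be the martingale sum divided by $\sigma_n$, and let $U_n=w^*u_n/\sigma_n$. Then $Y_n-U_n\to0$ in probability.

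By Lemma A.5, $\mathbb E|Y_n|^2\to w^*\Omega w$, and Burkholder's inequality gives $\sup_n\mathbb E|Y_n|^4<\infty$. In particular, $U_n$ is tight. Since $U_n$ is $\mathcal F_n$-measurable and $\mathbb E(Y_n\mid\mathcal F_n)=0$, for every fixed $R$,
$$\mathbb E[|Y_n|^2\mathbf 1\{|U_n|\le R\}]=\mathbb E[\overline{Y_n}(Y_n-U_n)\mathbf 1\{|U_n|\le R\}]\to0.$$
The limit uses uniform integrability. Letting $R\to\infty$ shows that $w^*\Omega w=0$. But $w^*\Omega w\ge w^*KK^{\mathsf T}w=|\lambda|^2$. Hence $\lambda=0$, the window is $[n,2n]$, and some real $a\ne0$ satisfies $a^{\mathsf T}M=0$ almost everywhere.

*Step 6: a noiseless direction cannot track the data.* Let $f(v)=\mathbb P\{a^{\mathsf T}M(v,X)\ne0\}$ and $\mathcal V_0=\{v:Q^jf(v)=0\text{ for all }j\ge0\}$. Then $\pi(\mathcal V_0)=1$, and Lemma A.4(i) gives $\mathbb P(v_n\in\mathcal V_0)\to1$. The scores have conditional densities. So on $\{v_n\in\mathcal V_0\}$, almost surely,
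$$a^{\mathsf T}y_t=a^{\mathsf T}\{\Psi(v_{t-1})-\Psi(v_t)\}\qquad\text{for all }t>n.$$
Summation by parts, (13) and (21) now give
$$\max_{n\le t\le2n}|a^{\mathsf T}(e_t-e_n)|=O_p(\eta_n\log n).$$
Take $n$ even. Let $\varsigma_t=1$ on $(n,3n/2]$ and $\varsigma_t=-1$ on $(3n/2,2n]$. Then $\sum\varsigma_ta^{\mathsf T}e_t=O_p(n\eta_n\log n)=o_p(\sqrt n)$. By (19), $\sum\varsigma_ta^{\mathsf T}\xi_t=o_p(\sqrt n)$ as well. This is impossible, since that sum has law $\mathcal N(0,n\|a\|^2)$. Therefore $K$ is positive stable.

*Step 7: the excess covariance vanishes.* The proof of Theorem 3.4 allows a bounded random initial error. It shows that $n^{-1/2}\sum_{t\le n}e_t$ has limit law $\mathcal N(0,I+K^{-1}\Gamma K^{-\mathsf T})$. By (19), the limit law is $\mathcal N(0,I)$. Hence $\Gamma=0$. Together with $h=0$, equations (3) and (4) give (7). □

### A.6 Proofs for the examples

*Proof of Proposition 4.1.* For $n\ge m$, $Q^n(v,\cdot)$ is the law of $B^nv+Y_m+Y'$, where $Y'$ is independent of $Y_m$ and its law does not depend on $v$. If the absolutely continuous part of $Y_m$ has mass $p>0$, continuity of translation in $L^1$ bounds the distance in Assumption 2.2 by $1-p+o(1)$. This bound is uniform on bounded sets as $n\to\infty$.

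Now suppose $Y_m$ has a density and $\pi(\mathcal S)=0$. By invariance, $\pi$ is the law of
$$Y_m+\sum_{m\le j<n}B^jc(X_j)+B^nV,$$
with $V\sim\pi$ independent. For large $n$, the part added to $Y_m$ is arbitrarily small with positive probability. Hence $\mathbb P(Y_m+y\in\mathcal S)=0$ for arbitrarily small $y$. Continuity of translation gives $Q^m(0,\mathcal S)=0$. □

*Proof of Corollary 4.2. Step 1: the assumptions.* Proposition 4.1 applies directly to the momentum readouts, and their outputs are bounded. For Adam, take $W=1+\|m\|+\|s\|_1^{1/2}$. In each coordinate, the two-step map $(x_1,x_2)\mapsto(m_2,s_2)$ has Jacobian determinant proportional to $\beta_1x_2-\beta_2x_1$. This is nonzero almost everywhere, so $Y_2$ has a density. By the Cauchy-Schwarz inequality, the set on which
$$m_i^2\le\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)}\,s_i\qquad\text{for all }i$$
is invariant. We take it as the state space, and Adam's output is bounded on it.

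*Step 2: the gain.* Symmetry gives $h=0$. In the stationary regime under Gaussian input, the series for $\Psi$ gives $K=\sum_{j\ge0}\mathbb E(y_0x_{-j}^{\mathsf T})$. For Adam, sign symmetry yields $K=\kappa I$ with
$$\kappa=(1-\beta_1)\sum_{j\ge0}\beta_1^j\,\mathbb E\frac{x_{-j,1}^2}{\sqrt{s_{0,1}}+\tau}>0.$$
For the other filters, $y_0=\psi(U)$, where $U=\sum_ja_jx_{-j}$ and $\sum_ja_j=1$. Gaussian conditioning gives $K=\mathbb E\{\psi(U)U^{\mathsf T}\}/\sum_ja_j^2$. Equivariance under signed permutations of coordinates, or of rows and columns, makes this a multiple of $I$. Its trace is positive because $\langle\psi(U),U\rangle$ is a norm of $U$.

*Step 3: the nonlinearity.* Since $\Phi$ is bounded, (2) with $p=1/2$ gives $\|\Psi\|\le CW^{1/2}$. Hence $\|M(v,x)\|\le C\{W(v)+\|x\|\}^{1/2}$. If $N=0$, this sublinear growth forces $k=0$ almost everywhere, which contradicts $\kappa>0$. Thus $N\ne0$, and Theorems 3.1 and 3.5 give the conclusions. □
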